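# Federated Learning Without Subsidy: Truthful and Budget-Balanced Mechanisms for Heterogeneous Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with different data distributions can save a great deal by pooling samples, provided that they reveal their distributions and that someone pays for the samples. In the PAC model of Procaccia, Shao and Shapira, the pay-what-you-contribute mechanism leaves the whole bill to the planner. We prove that this is unavoidable if contributions and payments depend only on the reports, and that the subsidy can be removed once they may also depend on the samples.

For every class of finite VC dimension and every $\eta>0$, we give an exactly truthful mechanism that balances its budget in every run. Its expected cost is at most $1+\eta$ times the full-information optimum, and no agent's expected cost exceeds $1+\eta$ times its cost of training alone. Both benchmarks are taken at slightly stricter accuracy parameters, and some such slack is necessary. The mechanism occasionally audits a single agent, and the largest possible loss of an agent grows only logarithmically with the number of agents. For fixed dimension, confidence and slack, the trade-off between this loss and the cost of audits is optimal up to logarithmic factors. For finite classes, a polynomial-time version achieves a logarithmic approximation.

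## 1 Introduction

Federated learning lets agents that hold different data train one model together. A case that one hospital sees once a year may be routine at another, so a few labels from the second can replace many from the first. To realize these savings, a planner must know who needs which data and who can supply it. Both are determined by the agents' distributions, which are private.

Procaccia, Shao and Shapira (2025), henceforth PSS, formalized this problem. Labels are costly, each agent wants a PAC guarantee on its own distribution, and a planner chooses how many samples each agent contributes. PSS gave a logarithmic approximation based on linear programming. They made it truthful with the *pay-what-you-contribute* (PWYC) rule, under which the planner refunds every sample. They also showed that PWYC is unique in a restricted class of payment rules, and identified the resulting lack of budget balance as a drawback.

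Sharing the cost is difficult because one report describes both demand and supply. An agent can hide a need that others already cover, or misstate the usefulness of its data so that others help pay for what it needs. Checking reports against samples does not obviously help. Distributions that are arbitrarily hard to tell apart can have very different costs, and checking every agent can cost as much as not collaborating.

We therefore ask: *can a federation pay for its own data, truthfully and at nearly optimal cost, while charging each member essentially no more than it would spend alone?*

**Our Results.** Section 2 presents the model. Our one substantive change is that a mechanism may react to the unlabeled points it collects.

Section 3 shows that this change is necessary. Without it, every truthful and individually rational mechanism that serves all agents must refund the entire sampling cost on some instance (Corollary 1). For deterministic mechanisms with $k$ agents, withholding the model does not help unless the approximation ratio is $\Omega(k/\log k)$ (Theorem 2).

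Section 4 constructs planners that allocate and price samples using only sampling access to the distributions (Theorem 3). Section 5 turns any such planner into a truthful, exactly budget-balanced mechanism (Theorem 4). This gives our main result (Theorem 5): a $(1+\eta)$-approximation with no subsidy for every VC class, and a polynomial-time logarithmic approximation for finite classes. A variant makes truthfulness a dominant strategy and needs no subsidy in expectation (Theorem 6).

The mechanism never decides whether a report is true. It runs the planner on samples simulated from the reports. Occasionally it reruns the planner with one agent's real samples and charges that agent the scaled difference. In expectation, each agent then pays the share that belongs to its true distribution.

**Related Work.** Blum et al. (2017) introduced collaborative PAC learning. Blum et al. (2021) and Haghtalab et al. (2024) study the inefficiency of its equilibria. Karimireddy et al. (2022) reward contributions with model quality. Murhekar et al. (2023) and Alkarmi et al. (2026) obtain budget-balanced Nash implementations for concave payoffs. Clinton et al. (2025) deter fabricated data in mean estimation, and Fan et al. (2025) prove an impossibility result for data markets with private valuations. None of these elicits arbitrary private distributions to minimize sample cost. To our knowledge, PWYC is the best previous mechanism for that problem.

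We use several classical ideas:

- Rare audits with large stakes, including rewards for audited agents, come from costly state verification (Townsend, 1979; Border and Sobel, 1987).
- Payments can be conditioned on signals that are correlated with types (Crémer and McLean, 1988; Riordan and Sappington, 1988).
- Incentives can be aligned through a common objective (Groves, 1973).
- A budget can be balanced by passing each agent's incentive term to the others (d'Aspremont and Gérard-Varet, 1979; Athey and Segal, 2013).
- Quadratic scores make truthfulness strict (Brier, 1950).

The closest general framework is probabilistic verification (Caragiannis et al., 2012; Ball and Kattwinkel, 2025). Given a device that catches lies with positive probability, Ferraioli and Ventre (2018) implement any social choice function with $O(1)$ audits and fines linear in the number of agents. Meir et al. (2026) trade off verification, bias and penalties for scalar types. Capitaine et al. (2024) verify a scalar quality parameter in collaborative learning. In our setting types are arbitrary distributions, no verification device is given, and the agents themselves must finance the audits.

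## 2 Model

### 2.1 Setup and Learning Protocol

**Agents and data.** There are $k\ge2$ agents, a countable instance space $\mathcal X$, a class $\mathcal H$ of binary hypotheses with VC dimension $1\le d<\infty$, and an unknown target $h^\star\in\mathcal H$. Agent $i$ has a private distribution $\mathcal D_i$ on $\mathcal X$ and a known cost $c_i>0$ per labeled point. Fix $\varepsilon\in(0,\frac12]$ and $\delta\in(0,\frac12)$.

**Accuracy.** Let $\mathrm{DIS}(h,h')=\{z:h(z)\ne h'(z)\}$ and
$$N_i^{\varepsilon}=\{(h,h'):\mathcal D_i(\mathrm{DIS}(h,h'))>\varepsilon\}.$$
Agent $i$ *has a need* if $N_i^\varepsilon\neq\emptyset$. A pool of points *misses* a set $N$ of pairs *at* $h^\star$ if it contains no point of $\mathrm{DIS}(h^\star,h)$ for some $(h^\star,h)\in N$.

As in PSS, the server runs empirical risk minimization (ERM) with worst-case tie-breaking. The model therefore has error above $\varepsilon$ on $\mathcal D_i$ exactly when the pool misses $N_i^\varepsilon$ at $h^\star$. A random pool *serves* agent $i$ if, for every $h^\star$, this has probability at most $\delta$. Adding points never hurts.

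**Benchmarks.** A *plan* $\mathbf m\in\mathbb N^k$ draws $m_j$ independent points from each $\mathcal D_j$ and costs $\mathbf c^\top\mathbf m$. Fix a slack $\gamma\in(0,\frac12]$, and put $\varepsilon'=(1-\gamma)\varepsilon$ and $\delta'=(1-\gamma)\delta$.

- $\mathrm{OPT}$ is the least cost of a plan that serves all agents at $(\varepsilon',\delta')$.
- The *solo cost* $v_i$ is the least cost of serving agent $i$ at $(\varepsilon',\delta')$ with its own points.
- $V^\circ$ is the sum of the solo costs at the original parameters $(\varepsilon,\delta)$.

By Blumer et al. (1989), there is an integer $\bar n=O((d\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon)$ such that $\bar n$ own points serve any agent at $(\varepsilon',\delta')$. We take $\bar n\ge1/\varepsilon$ and write $B=\bar n\,c_{\max}$. Thus $v_i\le B$.

### 2.2 Mechanisms

A mechanism receives reported distributions $\mathbf r=(r_1,\dots,r_k)$. It then requests points, possibly at random and adaptively, and finitely many in expectation. As in PSS, a point requested from agent $j$ is an independent draw from the true $\mathcal D_j$. Every point is labeled at cost $c_j$ and joins the pool, and all agents receive the same model. Requests and payments may depend on the reports, the mechanism's coins and the unlabeled points.

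The *net cost* $x_i$ of agent $i$ is its sampling cost minus the payment it receives. Its utility is $\mathbb 1[i\text{ is served}]-\mathbb E x_i$. A mechanism is:

- *feasible* if truthful reports lead to every agent being served;
- *truthful* if, at every profile, no agent gains by misreporting when the others report truthfully;
- *strongly truthful* if, in the same situation, the true report is the unique minimizer of $\mathbb Ex_i$;
- *budget-balanced* if payments sum to zero in every run, for all reports;
- of *liability* $L$ if $x_i\le L$ in every run;
- *report-based* if its requests and payments depend only on the reports and its coins.

Our notion of truthfulness is ex post. It is the notion established by the argument of PSS for PWYC, which needs the other reports to be true for an agent to be served. A feasible, strongly truthful mechanism is truthful, and it remains so even if a liar could obtain a perfect model for free.

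PSS assume that training alone costs less than the model is worth. We use the following version, and only in Theorem 5.

**Assumption 1.** $2B\le1$.

**Warm-Up Example.** Suppose two hypotheses differ only at a point $z$, and two agents each put mass $2\varepsilon$ on $z$. If one agent reports mass $0$, the planner must still find $z$ for the other, so the liar is served. An agent whose mass really is $0$ cannot be charged. Unless the planner sometimes looks at the liar's data, neither agent can be charged anything.

## 3 The Necessity of Audits

Call a mechanism *weakly individually rational* if $\mathbb Ex_i\le0$ under truthful reports whenever $v_i=0$ and some agent has a need. Any guarantee of the form $\mathbb Ex_i\le Cv_i$ implies this.

We first make the warm-up example quantitative. Let $\mathcal H$ consist of two hypotheses that differ only at $z$, let $|\mathcal X|=2$, and let all costs equal $c$. Fix $0\le\theta_0\le\varepsilon<\theta_1\le1$. An agent is *low* if it puts mass $\theta_0$ on $z$ and *high* if it puts mass $\theta_1$ on $z$.

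**Theorem 1.** *Consider a feasible, truthful mechanism on profiles of low and high agents. Suppose that:*

1. *low agents have expected net cost at most $0$ in truthful profiles with one or two high agents;*
2. *with one high agent, the expected number of points requested from low agents is at most $n$;*
3. *an agent's net costs in two runs with the same reports and coins differ by at most $W$.*

*Then on some profile with two high agents, the expected sampling cost is at least $(1-\delta)c/\theta_1$, while*
$$\sum_i\mathbb Ex_i\le\frac{2W(\theta_1-\theta_0)\,n}{k-1}.$$

**Corollary 1.** *For this class, consider a feasible, truthful and weakly individually rational mechanism.*

*(a) If it is report-based, then on some profile with positive sampling cost the planner pays all of that cost in expectation.*

*(b) If it is budget-balanced with liability $L$, then on some profile it spends at least $(c/\varepsilon)^2/(32L)$ in expectation on points from agents that put no mass on $z$.*

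*(c) If it is budget-balanced with expected cost $O(c/\varepsilon)$, then its net costs range over an interval of length $\Omega(kc/\varepsilon)$.*

*(d) If weak individual rationality is required with $\gamma=0$, then it cannot be budget-balanced with both bounded liability and bounded expected cost.*

Part (a) holds for every $k$ and every allocation rule, and it allows randomization. It needs neither the local obliviousness nor the contribution-based payments assumed by PSS.

A common remedy for free-riding is to restrict access to the model. This cannot replace audits, because an agent can exaggerate the value of its data and learn from the samples that the planner then buys from it.

**Theorem 2.** *Suppose the server may give each agent a different predictor, and each agent may also use its own labeled points. There is a class with $|\mathcal H|=k+1$ for which the following holds under equal costs. If a deterministic report-based mechanism is feasible, truthful and weakly individually rational, and always costs at most $\alpha\,\mathrm{OPT}$ with*
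$$\alpha<\frac{k-1}{\lceil(2/\varepsilon)\ln(2k/\delta)\rceil},$$
*then on some profile every agent contributes and the planner pays the entire cost.*

The proofs are in Appendix A.

## 4 Central Coordination from Samples

We now set incentives aside and ask how to compute a plan, and divide its cost, from samples alone. Below, $p$ will be the probability that a given agent is audited.

**Definition 1 (Sample-Based Planner).** Fix $p\in(0,1/k]$. A *sample-based planner* is a randomized algorithm that receives advice $\sigma$ and can draw points from $k$ sources. It starts by drawing at least two points from each. Let $A_j$ be $c_j$ times the number of points it draws from source $j$. It outputs a plan $\mathbf m$ and shares $s_1,\dots,s_k$ with
$$\sum_j s_j=\mathbf c^\top\mathbf m+p\sum_jA_j.\tag{1}$$
It has *scale* $S$ if always $|s_j|\le S$ and $A_j\le S/p$.

Let $G_j(\sigma,\boldsymbol{\mathcal D})=\mathbb Es_j$ when the sources are $\boldsymbol{\mathcal D}$. The planner is *unanimous* if for every $\boldsymbol{\mathcal D}$ a single advice $\sigma(\boldsymbol{\mathcal D})$ minimizes $G_j(\cdot,\boldsymbol{\mathcal D})$ for all $j$.

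The last term in (1) will pay for the audits. Advice lets the planner test one proposed plan instead of searching all plans, which keeps the number of tests small. A planner that ignores its advice is unanimous.

### 4.1 Two Planners

Fix an overhead $\tau\in(0,B]$ and set
$$M=\frac{kB}{c_{\min}},\qquad\beta=\frac{\gamma\delta\tau}{16MB}.$$
Let $u$ be the least positive integer for which $R=\lceil64u/(\gamma^2\delta)\rceil$ satisfies
$$8kM(3RM+1)^{2d}e^{-u}\le\beta.\tag{2}$$
Then $R=\tilde O(d/(\gamma^2\delta))$. Throughout, $\tilde O$ hides logarithms of $k$, $d$, $1/\varepsilon$, $1/\delta$, $1/\gamma$, $B/\tau$ and $c_{\max}/c_{\min}$. Finally, put
$$p=\frac{\tau}{8kRB},\qquad\rho=\frac{\tau}{4k}.$$
An event is *flagged at level* $\theta$ if its empirical frequency exceeds $(1-\frac{3\gamma}4)\theta$.

**Stage 1 – Assessment.** For each source $j$:

- Draw a sample $Z_j$ of $R\bar n$ points. Let $\hat N_j$ be the set of pairs whose disagreement region is flagged at level $\varepsilon$.
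- Draw $R$ further batches of $\bar n$ points. For $0\le n\le\bar n$ and $h^\star\in\mathcal H$, consider the event that the first $n$ points of a batch miss $\hat N_j$ at $h^\star$. Let $\hat n_j$ be the least $n$ for which none of these events is flagged at level $\delta$, or $\bar n$ if there is no such $n$.

Write $\omega$ for the Stage 1 sample, $\hat v_j=c_j\hat n_j$ and $\hat V=\sum_j\hat v_j$. We call $\hat{\mathbf n}$ the *solo plan*. If $\hat V=0$, choose the solo plan and skip Stage 2.

**Stage 2 – Allocation by the exact planner.** The advice assigns to every possible $\omega$ a candidate plan of cost at most $\hat V$. Draw $R$ independent pools according to the candidate. Choose the candidate if no event "the pool misses $\hat N_j$ at $h^\star$" is flagged at level $\delta$. Otherwise choose the solo plan.

**Stage 2 – Allocation by the LP planner** (for finite $\mathcal H$, without advice). For $C=c_{\min},2c_{\min},4c_{\min},\dots$, as long as $C\le\hat V$:

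- Draw $n_j=\lfloor RC/c_j\rfloor$ fresh points from each source, with empirical distribution $\hat{\mathcal D}_j$. Put $\underline{\mathcal D}_j(\Delta)=\frac12(\hat{\mathcal D}_j(\Delta)-4u/n_j)^+$, or $0$ if $n_j=0$.
- Minimize $\mathbf c^\top\mathbf y$ over $\mathbf y\ge0$ subject to
$$\sum_jy_j\,\underline{\mathcal D}_j(\mathrm{DIS}(h,h'))\ge1\qquad\text{for all }(h,h')\in\textstyle\bigcup_l\hat N_l.\tag{3}$$
- Stop if this program is feasible with value at most $8C$.

If the search stops, let $K=\lceil\ln\frac{4|\mathcal H|}{\gamma\delta}\rceil$. Round each $Ky_j$ independently to an adjacent integer, preserving its mean, and choose this *rounded plan* if it costs at most $\hat V$. In every other case choose the solo plan. Program (3) is an empirical version of the covering program of PSS.

**Stage 3 – Billing.** Let $b$ be the cost of the chosen plan plus $p$ times the cost of the Stage 2 draws. Let $b_0$ be $p$ times the cost of the Stage 1 draws. Put $w_j=\hat v_j/\hat V$, or $w_j=1/k$ if $\hat V=0$, and output
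$$s_j=w_j\,(b+b_0+k\rho)-\rho.\tag{4}$$
These shares satisfy (1). The small rebate $\rho$ compensates for the rare runs in which an agent is assessed wrongly.

### 4.2 Guarantees

**Theorem 3.** *Both planners are unanimous and have scale $2B$. Let $\alpha=1+\frac{\tau}{4B}$ for the exact planner and $\alpha=33K$ for the LP planner. With sources $\boldsymbol{\mathcal D}$ and advice $\sigma(\boldsymbol{\mathcal D})$:*

1. *a fresh pool drawn according to the output plan serves every agent;*
2. *$\sum_j\mathbb Es_j\le\alpha\,\mathrm{OPT}+\tau/2$;*
3. *$\mathbb Es_j\le v_j+\frac78\tau$, and $\mathbb Es_j\le0$ if $v_j=0$ and some agent has a need.*

*For explicitly given finite $\mathcal H$ and $\mathcal X$, the LP planner runs in time polynomial in the input size, $1/\varepsilon$, $1/\delta$, $1/\gamma$, $c_{\max}/c_{\min}$ and $\log(B/\tau)$.*

The proof is in Appendix B.

## 5 Mechanism Design with Audits

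### 5.1 The Pay-What-You-Need Mechanism

Fix a unanimous planner of scale $S$, and let $q=kp$. The *pay-what-you-need* (PWYN) mechanism has four steps.

1. **Simulate.** Run the planner with advice $\sigma(\mathbf r)$, simulating every source from its report. This costs nothing and yields $\mathbf m$, the shares $s_j$ and the quantities $A_j$.
2. **Collect.** Request $m_j$ points from each agent $j$.
3. **Audit.** Independently, with probability $q$, choose an agent $I$ uniformly at random. Rerun the planner with the same advice and fresh randomness, using real points for source $I$ and simulated points for the others. Let $s'_I$ and $A'_I$ be the resulting values for $I$, and let $z,z'$ be the first two real points.
4. **Settle.** Choose the payments so that the net costs are given by (5).

To define the net costs, let
$$Q=\|r_I\|_2^2-r_I(z)-r_I(z')+\mathbb 1[z=z'],$$
$$f_j=\mathbb 1[I=j]\Big(\frac{s'_j-s_j}{p}+SQ\Big),\qquad g_j=\mathbb 1[I=j]\,A'_j-pA_j-f_j,$$
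$$\ell_j=\frac{2S}{q}\big(\mathbb 1[\text{an audit occurs}]-k\,\mathbb 1[I=j]\big).$$
All indicators are zero if there is no audit. Agent $i$'s net cost is
$$x_i=s_i+f_i+\frac1{k-1}\sum_{j\ne i}g_j+\ell_i.\tag{5}$$

The term $f_i$ corrects agent $i$'s share using its real data. The term $g_j$ is the imbalance attributable to agent $j$, and the other agents absorb it. The term $\ell_i$ is a fair lottery that the audited agent wins. Its prize offsets the correction, which could otherwise be a loss of order $kS/q$.

**Theorem 4.** *For every unanimous planner of scale $S$, PWYN is strongly truthful and budget-balanced, and has liability $11S/q$. Under truthful reports, $\mathbb Ex_i=G_i(\sigma(\boldsymbol{\mathcal D}),\boldsymbol{\mathcal D})$.*

*Proof. Budget balance.* The $\ell_i$ sum to zero. By (1),
$$\sum_ix_i=\sum_js_j+\sum_j(f_j+g_j)=\mathbf c^\top\mathbf m+\sum_j\mathbb 1[I=j]A'_j.$$
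This is the cost of all real points, so the payments sum to zero.

*Truthfulness.* Let $\mathbf 1_z$ denote the point mass at $z$. Then $Q=\langle r_I-\mathbf 1_z,\,r_I-\mathbf 1_{z'}\rangle$. Hence $|Q|\le2$ and $\mathbb E[Q\mid I=j]=\|r_j-\mathcal D_j\|_2^2$.

Suppose that all agents other than $i$ report truthfully. If $j\ne i$ is audited, the rerun has the same advice and the same source distributions as Step 1, whatever $i$ reported. So $(s'_j,A'_j)$ has the law of $(s_j,A_j)$, and $\mathbb Ef_j=\mathbb Eg_j=0$. If $i$ is audited, the rerun has the true sources $\boldsymbol{\mathcal D}$. This happens with probability $p$, and $\mathbb E\ell_i=0$. Therefore
$$\mathbb Ex_i=G_i(\sigma(\mathbf r),\boldsymbol{\mathcal D})+pS\,\|r_i-\mathcal D_i\|_2^2.\tag{6}$$
By unanimity, $r_i=\mathcal D_i$ minimizes the first term. It is the unique minimizer of the second.

*Liability.* We have $g_j\le0$ for every unaudited $j$. Without an audit, $x_i\le S$. For the audited agent,
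$$x_I\le S+\Big(\frac{2S}p+2S\Big)+\Big(\frac{2S}q-\frac{2S}p\Big)\le\frac{5S}q.$$
Finally, $g_I\le3S/p+2S$ and $k/(k-1)\le2$. Every other agent therefore has $x_i\le S+6S/q+2S+2S/q\le11S/q$. ∎

Theorems 3 and 4 immediately give the following.

**Corollary 2.** *For every $\tau\in(0,B]$, PWYN with either planner is feasible, strongly truthful, weakly individually rational and budget-balanced. Its expected cost is at most $\alpha\,\mathrm{OPT}+\tau$, and $\mathbb Ex_i\le v_i+\tau$. Its liability is*
$$\frac{176RB^2}{\tau}=\tilde O\Big(\frac{d\,B^2}{\gamma^2\delta\,\tau}\Big).$$

Suppose that $d$, $\gamma$ and $\delta$ are fixed. If $\tau$ is a constant fraction of $B$, no agent ever loses more than a logarithmic multiple of the worst-case solo cost. With the exact planner, the expected spending on audits is at most $b_0+pRkB\le\tau$. For equal costs $c$, audit spending times liability is then $\tilde O((c/\varepsilon)^2)$. This matches Corollary 1(b) up to logarithmic factors.

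### 5.2 Near-Optimal Cost Without Subsidy

The additive terms in Corollary 2 can be removed. We take $\tau=\eta c_{\min}/2$ and run PWYN only if some agent reports a need. Appendix C gives one further small adjustment that preserves exact truthfulness.

**Theorem 5 (Main Theorem).** *Let $\eta\in(0,1]$ and suppose that Assumption 1 holds. For every class $\mathcal H$ of VC dimension $d$, there is a feasible, truthful and budget-balanced mechanism such that, on every profile,*
$$\mathbb E[\text{total cost}]\le\alpha'\,\mathrm{OPT},\qquad \mathbb Ex_i\le v_i\cdot\min\Big\{1+\eta,\ \frac{\alpha'\,\mathrm{OPT}}{V^\circ}\Big\},$$
*with $\alpha'=1+\eta$. Its liability is $\tilde O\big(dB^2/(\gamma^2\delta\eta\,c_{\min})\big)$. For finite $\mathcal H$, the same guarantees hold with $\alpha'=O\big(\log\frac{|\mathcal H|}{\gamma\delta}\big)$ for a mechanism that runs in polynomial time, in the sense of Theorem 3.*

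If $V^\circ=0$, the second entry of the minimum is omitted. That entry says that every agent shares proportionally in the gains from collaboration. In particular, $\mathbb Ex_i\le v_i$ whenever $\alpha'\,\mathrm{OPT}\le V^\circ$.

### 5.3 Dominant Strategies

Agent $i$ depends on the honesty of others in two ways: it absorbs their terms $g_j$, and it may rely on their data. Both dependencies can be removed if the planner is content to cover its costs in expectation.

**Theorem 6.** *For finite $\mathcal H$ and every $\tau\in(0,B]$, there is a polynomial-time mechanism with the following properties.*

1. *Whatever the others report, a truthful agent is served, and its true report uniquely minimizes its expected net cost. Truthfulness is thus a dominant strategy.*
2. *Under truthful reports, the planner's expected total payment is at most $0$, the expected cost is at most $O(\log(|\mathcal H|/\beta))\cdot\mathrm{OPT}+\tau$, and $\mathbb Ex_i\le v_i+\tau$.*
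3. *The liability bound of Corollary 2 holds.*

The proof is in Appendix C.

## 6 Discussion

**What the server must see.** Our results are consistent with the uniqueness theorem of PSS, which concerns payments computed from reports. We rely on their assumption that requested points are real draws, and we rely on it more heavily, since an agent that could filter its points could lower its share. Points drawn in an audit must also be available to the planner's computation. Corollary 1(a) shows that some dependence on the data is unavoidable.

**Slack in the benchmarks.** Equivalently to our formulation, one can measure the benchmarks at $(\varepsilon,\delta)$ and deliver accuracy $\varepsilon/(1-\gamma)$ with failure probability $\delta/(1-\gamma)$. Corollary 1(d) shows that slack in $\varepsilon$ is necessary for individual rationality. We do not know whether slack in $\delta$ is necessary.

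**Risk.** Agents are risk-neutral in our model. The lottery keeps losses small by awarding a rare prize proportional to $k$. By Corollary 1(c), payments with a spread of this order cannot be avoided when the model is shared by all.

**Open questions.** Can a purely multiplicative guarantee be achieved with liability $\tilde O(B)$? Can dominant strategies be combined with budget balance in every run? Our guarantees also concern only unilateral deviations, and we leave collusion open.

## References

- L. Alkarmi, P.-Y. Chen, M. Liu. Understanding federated learning through the lens of mechanism design: The role of data heterogeneity. arXiv:2608.00364, 2026.
- S. Athey, I. Segal. An efficient dynamic mechanism. *Econometrica*, 2013.
- I. Ball, D. Kattwinkel. Probabilistic verification in mechanism design. *Theoretical Economics*, 2025.
- A. Blum, N. Haghtalab, R. L. Phillips, H. Shao. One for one, or all for all: Equilibria and optimality of collaboration in federated learning. *ICML*, 2021.
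- A. Blum, N. Haghtalab, A. D. Procaccia, M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- K. C. Border, J. Sobel. Samurai accountant: A theory of auditing and plunder. *Review of Economic Studies*, 1987.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 1950.
- A. Capitaine, E. Boursier, A. Scheid, E. Moulines, M. I. Jordan, E.-M. El-Mhamdi, A. Durmus. Unravelling in collaborative learning. arXiv:2407.14332, 2024.
- I. Caragiannis, E. Elkind, M. Szegedy, L. Yu. Mechanism design: From partial to probabilistic verification. *EC*, 2012.
- A. Clinton, Y. Chen, X. Zhu, K. Kandasamy. Collaborative mean estimation among heterogeneous strategic agents: Individual rationality, fairness, and truthful contribution. *ICML*, 2025.
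- J. Crémer, R. P. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 1988.
- C. d'Aspremont, L.-A. Gérard-Varet. Incentives and incomplete information. *Journal of Public Economics*, 1979.
- D. Fan, T. J. Rotello, S. P. Karimireddy. Do data valuations make good data prices? arXiv:2504.05563, 2025.
- D. Ferraioli, C. Ventre. Probabilistic verification for obviously strategyproof mechanisms. arXiv:1804.10512, 2018.
- T. Groves. Incentives in teams. *Econometrica*, 1973.
- N. Haghtalab, M. Qiao, K. Yang. Platforms for efficient and incentive-aware collaboration. arXiv:2402.15169, 2024.
- S. P. Karimireddy, W. Guo, M. I. Jordan. Mechanisms that incentivize data sharing in federated learning. arXiv:2207.04557, 2022.
- R. Meir, J. Wagner, O. Ben-Porat. Truthful reporting of competence with minimal verification. arXiv:2602.14076, 2026.
- A. Murhekar, Z. Yuan, B. Ray Chaudhury, B. Li, R. Mehta. Incentives in federated learning: Equilibria, dynamics, and mechanisms for welfare maximization. *NeurIPS*, 2023.
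- A. D. Procaccia, H. Shao, I. Shapira. Incentives in federated learning with heterogeneous agents. arXiv:2509.21612, 2025.
- M. H. Riordan, D. E. M. Sappington. Optimal contracts with public ex post information. *Journal of Economic Theory*, 1988.
- R. M. Townsend. Optimal contracts and competitive markets with costly state verification. *Journal of Economic Theory*, 1979.

## A Details and Proofs for Section 3

**Proof of Theorem 1.** A high agent is served exactly when the pool contains $z$ with probability at least $1-\delta$. Each requested point equals $z$ with conditional probability at most $\theta_1$. Any profile with a high agent therefore has expected sampling cost at least $(1-\delta)c/\theta_1$.

Let $n_{ij}$ be the expected number of points requested from $j$ when only $i$ is high. Since $\sum_{i\ne j}n_{ij}\le kn$, some pair satisfies $n_{ij}+n_{ji}\le2n/(k-1)$.

We compare two runs with the same reports and coins. In the *honest run*, only $i$ is high. In the *lying run*, $i$ and $j$ are high, but $j$ reports low. Agents other than $j$ supply the same points in both runs. For $j$'s $t$-th point, take a uniform $U_t\in[0,1]$. The point equals $z$ if $U_t<\theta_0$ in the honest run, and if $U_t<\theta_1$ in the lying run.

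The runs coincide unless the honest run requests a point with $U_t\in[\theta_0,\theta_1)$. The decision to request the $t$-th point is independent of $U_t$, so the runs diverge with probability at most $(\theta_1-\theta_0)n_{ij}$.

If the runs diverge, the lying run has found $z$. It thus finds $z$ whenever the honest run does, so the liar is served. The liar's expected net cost is at most $W(\theta_1-\theta_0)n_{ij}$, because $j$'s expected net cost in the honest run is at most $0$. By truthfulness, the same bound holds when $i$ and $j$ are both high and report truthfully.

Symmetrically, $i$'s expected net cost in that profile is at most $W(\theta_1-\theta_0)n_{ji}$. All other agents are low and pay at most $0$. Summing proves the theorem. ∎

**Proof of Corollary 1.** For (a)–(c), take $\theta_0=0$ and $\theta_1=2\varepsilon$. Let $n$ be the largest expected number of points requested from low agents over profiles with one high agent.

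A report-based mechanism has $W=0$, so $\sum_i\mathbb Ex_i\le0$ on the profile given by Theorem 1. This is (a).

Under budget balance, $\sum_ix_i$ equals the sampling cost. Theorem 1 then gives
$$Wn\ge\frac{(k-1)c}{16\varepsilon^2},$$
which proves (c). With liability $L$, every net cost lies in $[-(k-1)L,L]$, so we may take $W=kL$. Then $cn\ge c^2/(32\varepsilon^2L)$, which is (b).

For (d), take $\theta_0=\varepsilon$. Low agents then have solo cost zero when $\gamma=0$. With $W$ and $n$ bounded, the inequality $(1-\delta)c/\theta_1\le2W(\theta_1-\varepsilon)n/(k-1)$ fails as $\theta_1\downarrow\varepsilon$. ∎

**Proof of Theorem 2.** Let $\mathcal X=\{0,1\}^k$, with $h_0\equiv0$ and $h_j(z)=z_j$ for $j\in[k]$. Let all costs equal $c$. In the profile $P$, agent $j$ has a point mass at the unit vector $e_j$.

Suppose that agent $j$ has this distribution and the pool contains only points $e_l$ with $l\neq j$. The targets $h_0$ and $h_j$ then produce the same labels. Under one of them, $j$'s final predictor is wrong at $e_j$ with probability at least $\frac12>\delta$, so $j$ is not served. In particular, every agent contributes in $P$.

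Let $P^i$ be $P$ with agent $i$'s distribution replaced by $(1-\varepsilon)\mathbf 1_{\mathbf 0}+\varepsilon\,\mathrm{Unif}(\mathcal X)$. Under this distribution, any two distinct hypotheses disagree with probability $\varepsilon/2\le\varepsilon'$, so $v_i=0$. Moreover, $n^\circ=\lceil(2/\varepsilon)\ln(2k/\delta)\rceil$ points from it eliminate all $k$ wrong hypotheses with probability at least $1-\delta/2\ge1-\delta'$. Hence $\mathrm{OPT}\le cn^\circ$ in $P^i$.

The mechanism therefore requests fewer than $k-1$ points in $P^i$, and some $j\ne i$ contributes nothing. For $j$ to be served, $i$ must contribute. By weak individual rationality, $i$'s net cost is at most $0$.

Now let the true profile be $P$, and let $i$ report as in $P^i$. The requests and payments are those of $P^i$. Agent $i$ labels $e_i$, so it can predict perfectly on its own distribution, at net cost at most $0$. By truthfulness, its net cost in $P$ is at most $0$. This holds for every $i$. ∎

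## B Details and Proofs for Section 4

### B.1 Uniform Estimates

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Suppose that a family of events has at most $\Pi$ distinct traces on any $2n$ outcomes. Except with probability $8\Pi e^{-u}$, every event in the family satisfies
$$|P-\hat P|\le2\sqrt{u\max\{P,\hat P\}/n},\tag{7}$$
where $P$ is its probability and $\hat P$ is its frequency in $n$ independent trials.

Inequality (7) has two consequences. First, the AM–GM inequality gives
$$P\le2\hat P+4u/n,\qquad\hat P\le2P+4u/n.\tag{8}$$
Second, if $n\ge64u/(\gamma^2\theta)$, then at level $\theta$,
$$P\ge(1-\tfrac\gamma2)\theta\ \Rightarrow\ \text{flagged},\qquad P\le(1-\gamma)\theta\ \Rightarrow\ \text{not flagged}.\tag{9}$$
Indeed, $(a-a')/\sqrt a$ increases in $a$ and decreases in $a'$. A violation of (9) would therefore give $|P-\hat P|/\sqrt{\max\{P,\hat P\}}>\gamma\sqrt\theta/4\ge2\sqrt{u/n}$. Every flagging step of the planners has enough trials for (9), since $R\ge64u/(\gamma^2\delta)$ and $\bar n\ge1/\varepsilon$.

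Say that a stage *errs* if (7) fails for an event that it estimates. Call $\omega$ *good* if Stage 1 does not err.

**Lemma 1.** *Stage 1 errs with probability at most $\beta$. Given any $\omega$ and any advice, Stage 2 errs with probability at most $\beta$.*

*Proof.* By Sauer's lemma, $\mathcal H$ has at most $(n+1)^d$ restrictions to $n$ points. Disagreement regions are always estimated from at most $RM$ points, so for them we may take $\Pi=(2RM+1)^{2d}$.

Next, condition on $Z_j$ and consider the events "the pool $U$ misses $\hat N_j$ at $h^\star$", indexed by $h^\star$. Such an event says that some $h\in\mathcal H$ agrees with $h^\star$ on $U$ and disagrees with it on more than a $(1-\frac{3\gamma}4)\varepsilon$ fraction of $Z_j$. It depends on $h^\star$ only through the restriction of $h^\star$ to $Z_j\cup U$. Every pool or batch has at most $M$ points, and $|Z_j|\le RM$. The family thus has at most $(3RM+1)^d$ traces on $2R$ pools.

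Stage 1 uses $k(\bar n+2)\le kM$ families. Stage 2 uses $k$ families in the exact planner and at most $k(1+\log_2M)\le kM$ in the LP planner. The lemma follows from (2) and a union bound. ∎

**Lemma 2.** *For good $\omega$ and every $j$, we have $N_j^\varepsilon\subseteq\hat N_j\subseteq N_j^{\varepsilon'}$ and $\hat v_j\le v_j$. For every $h^\star$, a fresh sample of $\hat n_j$ points from $\mathcal D_j$ misses $\hat N_j$ at $h^\star$ with probability at most $(1-\frac\gamma2)\delta$. In particular, $\hat V\ge V^\circ$.*

*Proof.* The inclusions follow from (9). At $n=v_j/c_j\le\bar n$, every miss event has probability at most $\delta'$, so none is flagged. Hence $\hat n_j\le v_j/c_j$, and no event is flagged at $\hat n_j$. Applying (9) again bounds the miss probabilities. Thus $\hat n_j$ own points serve $j$ at $(\varepsilon,\delta)$, which gives $\hat V\ge V^\circ$. ∎

### B.2 Proof of Theorem 3

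**Scale.** Stage 1 costs at most $2RB$ per source, so $b_0\le\tau/4$ and $b_0+k\rho\le\tau/2$. In either planner, Stage 2 costs at most $2R\hat V$ per source, and the chosen plan costs at most $\hat V\le kB$. In every run, therefore,
$$b\le\Big(1+\frac\tau{4B}\Big)\hat V\le2kB.\tag{10}$$
Since $w_j\hat V=\hat v_j\le B$, we get $0\le s_j+\rho\le2B$, and hence $|s_j|\le2B$. Also $A_j\le4kRB\le2B/p$.

**Unanimity.** The LP planner uses no advice. For the exact planner, the law of $\omega$ does not depend on the advice. Given $\omega$, every share in (4) is a nondecreasing affine function of $b$. For each possible $\omega$, let $\sigma(\boldsymbol{\mathcal D})$ choose a candidate that minimizes the expectation of $b$ over Stage 2, among the finitely many plans of cost at most $\hat V$. This advice minimizes all expected shares simultaneously.

**The bill.** We claim that for good $\omega$,
$$\mathbb E[b\mid\omega]\le T(\omega)+\frac\tau8,\qquad\text{where }T(\omega)=\min\Big\{\alpha\,\mathrm{OPT},\ \Big(1+\frac\tau{4B}\Big)\hat V\Big\}.\tag{11}$$
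The bound by the second entry follows from (10), which also settles the case $\hat V=0$. Runs in which Stage 2 errs contribute at most $2kB\beta\le\tau/8$. Let $\mathbf m^\star$ be a plan attaining $\mathrm{OPT}$.

*Exact planner.* If $\mathrm{OPT}>\hat V$, then (10) suffices. Otherwise $\mathbf m^\star$ is an admissible candidate. Since $\hat N_j\subseteq N_j^{\varepsilon'}$, all its miss events have probability at most $\delta'$. It is therefore chosen unless Stage 2 errs, and then $b=(1+pR)\mathrm{OPT}\le\alpha\,\mathrm{OPT}$. The optimal advice does at least as well in expectation.

*LP planner.* Let $\lambda$ be the value of (3) with $\mathcal D_j$ in place of $\underline{\mathcal D}_j$, and let $\mathbf y^\star$ attain it. Since $\hat V>0$, the program has at least one constraint, so $\lambda\ge c_{\min}$. The plan $\mathbf m^\star$ hits each region $\Delta$ appearing in (3) with probability at least $\frac12$. By a union bound, $\sum_jm_j^\star\mathcal D_j(\Delta)\ge\frac12$, so $\lambda\le2\,\mathrm{OPT}$.

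Suppose that Stage 2 does not err. At every value of $C$ that is examined,
$$\frac{\mathcal D_j(\Delta)}4-\frac{c_j}{8C}\ \le\ \underline{\mathcal D}_j(\Delta)\ \le\ \mathcal D_j(\Delta).\tag{12}$$
To see this, suppose first that $n_j\ge1$. Then (8) gives the upper bound, and it gives the lower bound $\mathcal D_j(\Delta)/4-3u/n_j$. Here $3u/n_j\le6uc_j/(RC)\le c_j/(8C)$. If $n_j=0$, then $c_j>RC$ and the left side of (12) is negative.

If $C\ge\lambda$, then (12) gives $\sum_jy_j^\star\underline{\mathcal D}_j(\Delta)\ge\frac14-\frac18$. So $8\mathbf y^\star$ is feasible for (3) with cost at most $8C$, and the search stops. The last value of $C$ examined is therefore below $2\lambda$, and the Stage 2 draws add at most $4pkR\lambda\le\lambda/2$ to $b$.

If the search stops, then $\mathbf c^\top\mathbf y\le16\lambda$. The chosen plan never costs more than the rounded plan, whose expected cost is at most $16K\lambda$. If the search does not stop, then $\hat V<2\lambda$, so the solo plan meets the same bound. In both cases the expected bill is at most $16K\lambda+\lambda/2\le33K\cdot\mathrm{OPT}$. This proves (11).

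**Item 1.** Fix $j$ and $h^\star$, and suppose that neither stage errs. By Lemma 2 and (9), the solo plan and any chosen candidate miss $N_j^\varepsilon$ at $h^\star$ with probability at most $(1-\frac\gamma2)\delta$.

For the rounded plan, let $\phi_l$ be the fractional part of $Ky_l$. By (12), its pool avoids a given region $\Delta$ of (3) with probability
$$\prod_l(1-\mathcal D_l(\Delta))^{\lfloor Ky_l\rfloor}\big(1-\phi_l\mathcal D_l(\Delta)\big)\le e^{-K\sum_ly_l\mathcal D_l(\Delta)}\le e^{-K}.$$
The probability that the rounded plan is chosen and misses $N_j^\varepsilon$ at $h^\star$ is thus at most $|\mathcal H|e^{-K}\le\gamma\delta/4$. Altogether, the failure probability is at most $2\beta+(1-\frac\gamma2)\delta+\gamma\delta/4\le\delta$.

**Item 2.** By (4), (10) and (11),
$$\sum_j\mathbb Es_j=\mathbb Eb+b_0\le\alpha\,\mathrm{OPT}+\frac\tau8+2kB\beta+\frac\tau4\le\alpha\,\mathrm{OPT}+\frac\tau2.$$

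**Item 3.** Runs in which $\omega$ is not good contribute at most $2B\beta\le\tau/(8M)$ to $\mathbb E[s_j+\rho]$. By (4) and (11),
$$\mathbb Es_j+\rho\le\sup_{\omega\text{ good}}w_j\Big(T(\omega)+\frac{5\tau}8\Big)+\frac\tau{8M}.\tag{13}$$
We have $\tau/(8M)\le\rho$, and $w_jT(\omega)\le(1+\frac\tau{4B})\hat v_j\le v_j+\tau/4$ for good $\omega$. Hence $\mathbb Es_j\le v_j+\frac78\tau$.

If $v_j=0$ and some agent has a need, then Lemma 2 gives $\hat v_j=0<\hat V$ for good $\omega$. So $w_j=0$, and (13) gives $\mathbb Es_j\le0$.

**Running time.** The LP planner draws $O(kRM)$ points and estimates polynomially many events. It solves $O(\log M)$ linear programs, each with $k$ variables and at most $|\mathcal H|^2$ constraints. ∎

The proof remains valid if $K$ is replaced by any larger integer.

## C Details and Proofs for Section 5

### C.1 Proof of Theorem 5

Let $\tau=\eta c_{\min}/2$. The mechanism is as follows.

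- If no report has a need, request no points and make no payments.
- Otherwise run PWYN with the exact planner, or with the LP planner for the polynomial-time version.
- If exactly one agent $i$ reports a need, then with probability $\rho/c_i$ request one more point from $i$, without reimbursement.

The extra point cancels that agent's rebate in expectation, so nobody starts the mechanism merely to collect $\rho$. It leaves the payments unchanged and raises the liability by at most $c_{\max}$. An empty pool serves every agent that has no need. Feasibility, budget balance and the liability bound therefore follow from Corollary 2.

**Truthfulness.** Fix $i$ and let the others report truthfully. If another agent has a need, then PWYN runs for every report of $i$, and $i$ never supplies the extra point. Theorem 4 applies.

Now suppose that no other agent has a need. A report without a need gives net cost $0$ and an empty pool. By (6), a report with a need gives expected net cost at least
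$$\kappa=G_i(\sigma(\boldsymbol{\mathcal D}),\boldsymbol{\mathcal D})+\rho,$$
with equality if the report is true. Since $0\le s_i+\rho\le2B$, Assumption 1 gives $0\le\kappa\le1$.

If $i$ has no need, truth gives utility $1$, and no report gives more. If $i$ has a need, truth gives utility $1-\kappa\ge0$. Every other report with a need gives at most $1-\kappa$, and a report without a need gives $0$.

**Costs.** If nobody has a need, all costs are zero. Otherwise $\mathrm{OPT}\ge c_{\min}$, and $\hat V\ge V^\circ\ge c_{\min}$ for good $\omega$. Hence $\tau\le\frac\eta2\min\{\mathrm{OPT},\hat V\}$.

Put $\alpha'=1+\eta$ for the exact planner and $\alpha'=34K$ for the LP planner. Since $\tau/(4B)\le\eta/8$, we have $\alpha+\eta/2\le\alpha'$ in both cases. By Theorem 3, the expected total cost is at most
$$\alpha\,\mathrm{OPT}+\tau/2+\rho\le\alpha\,\mathrm{OPT}+\tau\le\alpha'\,\mathrm{OPT}.$$

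Next, every agent satisfies
$$\mathbb Ex_i\le\sup_{\omega\text{ good}}w_i\,(T(\omega)+\tau).$$
If $i$ is not the only agent with a need, then $\mathbb Ex_i=\mathbb Es_i$, and the bound follows from (13) and $\tau/(8M)\le\rho$. If $i$ is the only such agent, then $\mathbb Ex_i=\mathbb Es_i+\rho$. In that case $w_i\ge c_{\min}/(kB)=1/M$ for good $\omega$, so the last term of (13) is at most $w_i\tau/8$.

Finally, $T(\omega)+\tau\le\min\{\alpha'\,\mathrm{OPT},(1+\eta)\hat V\}$ for good $\omega$. Since $w_i=\hat v_i/\hat V$, $\hat v_i\le v_i$ and $\hat V\ge V^\circ$, we conclude that
$$\mathbb Ex_i\le v_i\cdot\min\Big\{1+\eta,\ \frac{\alpha'\,\mathrm{OPT}}{V^\circ}\Big\}.\qquad∎$$

### C.2 Proof of Theorem 6

Run Steps 1–3 of PWYN with the LP planner and $K=\lceil\ln(|\mathcal H|^2/\beta)\rceil$. Make two changes.

First, add a *repair step*. Suppose that the rounded plan was chosen and that the pool of Step 2 avoids the disagreement region of some pair in $\hat N_j$. Then request $\bar n$ more points from agent $j$.

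Second, choose the payments so that
$$x_i=s_i+f_i+\ell_i+2\beta B.$$
The planner thus absorbs the terms $g_j$ and pays for repairs. The liability calculation of Theorem 4 gives $x_i\le5S/q+2\beta B\le11S/q$, which proves item 3.

**Item 1.** Fix any reports $\mathbf r_{-i}$. The LP planner uses no advice, so the computation behind (6) gives
$$\mathbb Ex_i=G_i(\mathcal D_i,\mathbf r_{-i})+pS\,\|r_i-\mathcal D_i\|_2^2+2\beta B.$$
The unique minimizer is $r_i=\mathcal D_i$.

Suppose that $i$ reports truthfully. Its Stage 1 estimates use only source $i$, so the conclusions of Lemma 2 for agent $i$ hold with probability at least $1-\beta$. Assume that they hold, and fix $h^\star$.

If the solo plan is chosen, $i$'s own points fail with probability at most $(1-\frac\gamma2)\delta$. If the rounded plan is chosen, then either the pool meets the disagreement region of every pair in $\hat N_i\supseteq N_i^\varepsilon$, or $i$ draws $\bar n$ fresh points, which fail with probability at most $\delta'$. The total failure probability is at most $\beta+(1-\frac\gamma2)\delta\le\delta$, so $i$ is served.

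**Item 2.** Let all agents report truthfully. By (1), $\sum_i\mathbb Es_i$ equals the expected cost of Steps 2 and 3. Also $\mathbb Ef_i=\mathbb E\ell_i=0$.

A repair requires either that Stage 2 errs or that the rounded pool avoids one of at most $|\mathcal H|^2$ regions. This has probability at most $\beta+|\mathcal H|^2e^{-K}\le2\beta$. Repairs cost at most $kB$, so the fees of $2\beta B$ per agent cover them in expectation. The planner's expected total payment is therefore at most $0$.

Since $2k\beta B\le\tau/8$, Theorem 3 bounds the expected cost by $33K\cdot\mathrm{OPT}+\tau$ and gives $\mathbb Ex_i\le v_i+\tau$. ∎
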